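# On the Oracle Complexity of Estimating the Distance to Ill-Posedness of a Conic Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\rho(d)$ be the distance to ill-posedness of a feasible system $Ax=b$, $x\in C_X$, with the $L_2$ norm on the $n$ variables and the $L_1$ norm on the $m$ equations. We ask how many calls to separation oracles for $C_X$ and its dual cone are needed to estimate $\rho(d)$ within a factor $\alpha>1$. Let $\kappa$ bound the condition number and the reciprocal widths of the two cones. When $n\ge\max\{2m,80\}$ and $\kappa$ exceeds a fixed polynomial in $n$, $\alpha$ and $1/(\alpha-1)$, we show that the worst-case answer for deterministic algorithms is
$$\Theta\Big(n\ln\kappa+mn\ln\frac{\alpha+1}{\alpha-1}\Big).$$
Only oracle calls are counted. The upper bound uses the dual oracle alone, while the lower bound allows both oracles. The factor $m$ in the bound of Freund and Vera therefore cannot be removed, but it need not multiply $\ln\kappa$, and it decreases to order $m/\alpha$ for coarse estimates. For $2\le\alpha\le n/20$, we show that randomized algorithms using the dual oracle also need $\Omega(mn/\alpha)$ calls.

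## 1. Introduction

The subject of this paper is the cost of estimating the conditioning of the system
$$P(d):\qquad Ax=b,\quad x\in C_X, \tag{1}$$
where $C_X\subset\mathbb R^n$ is a closed convex cone, $A$ is an $m\times n$ matrix, and $d=(A,b)$. The distance to ill-posedness $\rho(d)$ and the condition number $C(d)=\|d\|/\rho(d)$ are due to Renegar (1994, 1995). They govern the size and sensitivity of solutions of (1), and the work needed to find one.

Freund and Vera (2003) studied how to compute them. With the $L_1$ norm on $\mathbb R^m$, $\rho(d)$ is the smallest optimal value among $2m$ convex programs. They solve these programs separately, by a barrier method or by the ellipsoid method, and obtain $\rho(d)$ within a factor of two. They conclude that estimating $\rho(d)$ is not much harder than solving $P(d)$. Both of their bounds nevertheless carry a factor $m$, and in discussing the barrier method they express the belief that it is unavoidable. They also contrast their approach with that of Peña (1997), who obtains a factor $\sqrt m$, in Euclidean norms, from a single analytic center problem.

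All $2m$ programs involve the same cone, so what is learned from one might help with the others. This raises two questions. (i) Is the factor $m$ a property of the problem, or only of the method? (ii) How much can be saved by accepting a coarser estimate? We answer both in the setting of Freund and Vera's ellipsoid algorithm, where the cone is given by separation oracles.

The best previous upper bound that we know comes from applying a faster cutting-plane method to each of the $2m$ programs. One may use the center-of-gravity method of Levin (1965) and Newman (1965), or the methods of Vaidya (1996) and Lee et al. (2015). This gives $O(mn\ln\kappa)$ calls in the range of parameters described in the abstract.

The classical lower bounds of Nemirovski and Yudin (1983) concern a single convex program and are linear in the dimension, up to a logarithm. Nearly quadratic lower bounds have recently been proved for weaker oracles: binary first-order oracles (Basu et al. 2025), function values (Kerger 2026), and membership (Vempala 2026). Brieden et al. (2001) study which approximation factors for radii of a convex body can be reached with polynomially many calls. Here every fixed factor can be reached with polynomially many calls, and the issue is which polynomial. We know of no earlier lower bound showing that the costs of the $2m$ programs add up.

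Section 2 fixes the notation and the model. Section 3 recalls two characterizations of $\rho(d)$ and summarizes the results. Section 4 presents the algorithm, and §5 the lower bounds. Section 6 discusses extensions and limitations.

## 2. Notation

The space $X=\mathbb R^n$ carries a Euclidean norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$. The space $Y=\mathbb R^m$ carries the $L_1$ norm. We put $\|d\|=\max\{\|A\|,\|b\|_1\}$, where $\|A\|$ is the operator norm. Unit vectors are written $e_i$, the vector of ones is $\mathbf 1$, and $\mathbf 1_S$ is the indicator vector of $S$.

The dual of a cone $C$ is $C^*=\{q: q^Tx\ge0\text{ for all }x\in C\}$. We assume that $C_X$ is *regular*: closed, convex, pointed, and with nonempty interior. The *width* of a regular cone is the largest radius of a ball that lies in the cone and is centered at a unit vector. The widths of $C_X$ and $C_X^*$ are $\tau$ and $\tau^*$. Both are at most $1$.

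A *separation oracle* for a closed convex cone $C$ receives a vector $z$. It either confirms that $z\in C$ or returns an element of $C^*$ whose inner product with $z$ is negative. An algorithm is given $d$, the parameters $\alpha$ and $\kappa$ below, and oracles for $C_X$ and $C_X^*$. It must work for every valid choice of oracles. Its cost is the number of calls, and other computation is free.

The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 3. Condition measures and the main results

For a feasible system (1), $\rho(d)$ is the infimum of $\|\Delta d\|$ over the perturbations that make $P(d+\Delta d)$ infeasible. An *$\alpha$-estimate* of $\rho(d)$ is a number $\hat\rho$ with $\hat\rho/\alpha\le\rho(d)\le\hat\rho$. We use the following characterizations; see Theorem 4.1 and Proposition 4.1 of Freund and Vera (2003).

**Theorem 3.1 (Renegar 1995, Freund and Vera 1999).** *If $P(d)$ is feasible, then $\rho(d)$ is the largest radius of an $L_1$ ball about the origin contained in*
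$$\{br-Ax:\ r\ge0,\ x\in C_X,\ r+\|x\|\le1\}. \tag{2}$$
*Moreover,*
$$\rho(d)=\min\big\{\max\{\|A^Ty-q\|_*,\ b^Ty\}:\ \|y\|_\infty=1,\ q\in C_X^*\big\}. \tag{3}$$

By (3), $\rho(d)>0$ forces $A$ to have rank $m$, so that $m\le n$.

**The main results.** Let $\mathcal P(m,n,\kappa)$ be the class of pairs $(d,C_X)$ for which $P(d)$ is feasible and $C(d)$, $1/\tau$, $1/\tau^*$ are all at most $\kappa$. Write
$$\Lambda(\alpha)=\ln\frac{\alpha+1}{\alpha-1}.$$
This is of order $1/\alpha$ for $\alpha\ge2$, and of order $\ln(2/\epsilon)$ for $\alpha=1+\epsilon\le2$. The lower bounds assume
$$n\ge\max\{2m,80\},\qquad \kappa\ge\Big(\frac{n\alpha^2}{\alpha-1}\Big)^{12}. \tag{4}$$
We have not tried to optimize these constants. Under (4), the results are as follows.

- For every $\alpha>1$, the deterministic complexity of computing an $\alpha$-estimate on $\mathcal P(m,n,\kappa)$ is $\Theta(n\ln\kappa+mn\Lambda(\alpha))$. This holds with the oracle for $C_X^*$ alone, and also with both oracles (Theorems 4.1 and 5.1).
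- For $2\le\alpha\le n/20$, a randomized algorithm that uses only the oracle for $C_X^*$ needs $\Omega(mn/\alpha)$ calls (Theorem 5.2).

For comparison, $P(d)$ itself can be solved with $O(n\ln\kappa)$ calls. It has a solution of norm at most $4C(d)$ that is the center of a ball of radius $\tau/(3C(d))$ in $C_X$; see (30) in Freund and Vera (2003). The center-of-gravity method on $\{x:Ax=b,\ \|x\|\le4\kappa\}$ therefore gives this bound.

Take, for example, $\kappa=n^{24}$ and $2\le\alpha\le m$, with $n$ as in (4). Solving costs $O(n\ln n)$, while estimating costs $\Theta(n\ln n+mn/\alpha)$. A 2-estimate is thus more expensive than a solution by a factor $\Omega(m/\ln n)$. An estimate fits within $O(n\ln n)$ calls exactly when $\alpha=\Omega(m/\ln n)$.

## 4. Computing an $\alpha$-estimate of $\rho(d)$ via centers of gravity

Rescale the data so that $\|d\|=1$, and define
$$K=\{(y,w)\in\mathbb R^m\times\mathbb R^n:\ \|w\|_*\le1,\ b^Ty\le1,\ A^Ty-w\in C_X^*\}.$$
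By (3) and homogeneity,
$$\max\{\|y\|_\infty:(y,w)\in K\}=1/\rho(d)=C(d). \tag{5}$$
The algorithm keeps a lower bound $s$ on this maximum and a convex body $D\supset K$. Both are carried over from one coordinate to the next.

**Algorithm EST-CAP$(A,b,\alpha,\kappa)$.**

- Set $s=0$ and $D=\{(y,w):\|y\|_\infty\le\kappa,\ \|w\|_*\le1,\ b^Ty\le1\}$.
- **For** $i=1,\dots,m$, repeat the following **while** $\max_D|y_i|>\alpha s$.
  - *Step 1.* Of the two caps $D^\pm=D\cap\{\pm y_i\ge s\}$, choose one of largest volume. Let $(\bar y,\bar w)$ be its center of gravity.
  - *Step 2.* Call the oracle for $C_X^*$ at $A^T\bar y-\bar w$.
  - *Step 3.* If membership is confirmed, set $s\leftarrow|\bar y_i|$. If a vector $x\in C_X$ is returned, set $D\leftarrow D\cap\{(y,w):x^T(A^Ty-w)\ge0\}$.
- Return $\hat\rho=1/s$.

**Theorem 4.1.** *Suppose that $P(d)$ is feasible, $C(d)\le\kappa$, and $\alpha>1$. Then:*

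(i) *The output of EST-CAP is an $\alpha$-estimate of $\rho(d)$.*

(ii) *The number of oracle calls is at most*
$$6\Big(m+m\ln\kappa+(m+n)\ln\frac4{\tau^*}+m(m+n)\Lambda(\alpha)\Big).$$

Since $m\le n$, the bound is $O(n\ln\kappa+mn\Lambda(\alpha))$ on $\mathcal P(m,n,\kappa)$ for $\kappa\ge2$.

The proof uses the homothety argument familiar from the center-of-gravity method. We compare each cap with the current body $D$, instead of with a small ball in $K$. A coordinate then takes more than $O(1+n\Lambda(\alpha))$ calls only to the extent that $D$ shrinks, and this shrinkage is paid for once over all coordinates.

**Lemma 4.1.** *Let $D\subset\mathbb R^{m+n}$ be a convex body, and let $s\ge0$ satisfy $\max_D|y_i|\ge\alpha s$. Then*
$$\max\{\operatorname{vol}D^+,\operatorname{vol}D^-\}\ge\tfrac12e^{-(m+n)\Lambda(\alpha)}\operatorname{vol}D.$$

*Proof.* By symmetry, assume that some $z\in D$ has $y_i$-coordinate at least $\alpha s$. We may also assume $\operatorname{vol}D^-<\frac12\operatorname{vol}D$. Then $D'=D\cap\{y_i\ge-s\}$ has at least half the volume of $D$.

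Let $\mu=2/(\alpha+1)$. The set $(1-\mu)D'+\mu z$ lies in $D$, and on it $y_i\ge-(1-\mu)s+\mu\alpha s=s$. Hence it lies in $D^+$. Its volume is $(1-\mu)^{m+n}\operatorname{vol}D'$, and $1-\mu=e^{-\Lambda(\alpha)}$. □

*Proof of Theorem 4.1.* (i) By (5), $K\subset D$ initially, and every cut preserves this inclusion. The value $s$ never decreases, and it changes only when $(\bar y,\bar w)\in K$. Thus $s\le1/\rho(d)$. Once round $i$ has ended, $\max_K|y_i|\le\alpha s$. At termination, therefore, $s\le1/\rho(d)\le\alpha s$.

(ii) Let $D_0$ be the initial body and $D_i$ the body after round $i$. Choose a unit vector $\bar q$ such that the ball of radius $\tau^*$ about $\bar q$ lies in $C_X^*$. If $\|y\|_\infty\le\tau^*/4$ and $\|w+\bar q/2\|_*\le\tau^*/4$, then $A^Ty-w$ is within $\tau^*/2$ of $\bar q/2$, and so $(y,w)\in K$. Consequently
$$\frac{\operatorname{vol}D_0}{\operatorname{vol}K}\le\kappa^m\Big(\frac4{\tau^*}\Big)^{m+n}. \tag{6}$$

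By a theorem of Grünbaum (1960), a closed halfspace containing the center of gravity of a convex body contains at least a fraction $1/e$ of its volume. Either outcome of Step 3 therefore removes at least a fraction $1/e$ of the chosen cap. The other cap does not grow. So each call multiplies $\operatorname{vol}D^++\operatorname{vol}D^-$ by at most $1-1/(2e)\le e^{-1/6}$.

At the start of round $i$ this sum is at most $\operatorname{vol}D_{i-1}$. Just before the $j$th call of the round, Lemma 4.1 gives
$$\tfrac12e^{-(m+n)\Lambda(\alpha)}\operatorname{vol}D\le e^{-(j-1)/6}\operatorname{vol}D_{i-1}.$$
Since $D\supset K$, the round ends. Since $D\supset D_i$, its number of calls is at most
$$1+6\ln2+6(m+n)\Lambda(\alpha)+6\ln\frac{\operatorname{vol}D_{i-1}}{\operatorname{vol}D_i}.$$
Summing over $i$, the last terms telescope, and (6) completes the proof. □

## 5. Lower bounds on the complexity of computing an $\alpha$-estimate of $\rho(d)$

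Throughout this section we assume (4). Both lower bounds use the same data and the same family of cones, which we describe first. Put
$$N=\lfloor(n-m-1)/2\rfloor,\qquad \omega=\kappa^{-1/3},\qquad \Delta=\kappa^{-1/4}.$$
From (4),
$$N\ge n/5\ge16,\qquad \kappa^{1/12}\ge\max\Big\{4n,\ n\alpha,\ \frac n{\alpha-1}\Big\},\qquad n\omega\le\Delta/4. \tag{7}$$
Write $x=(t,u,\xi,\eta)\in\mathbb R\times\mathbb R^m\times\mathbb R^N\times\mathbb R^N$, and use the norm
$$\|x\|^2=t^2+\omega^2\big(\|u\|_2^2+\|\xi\|_2^2\big)+\omega^{-2}\|\eta\|_2^2. \tag{8}$$
A known diagonal change of variables turns (8) into the standard $L_2$ norm. Define two polyhedral cones $C_{\rm in}\subset C_{\rm out}$ by
$$\begin{aligned}
C_{\rm in}&=\operatorname{cone}\Big(\big\{(1,u,\xi,\eta):\|(u,\xi,\eta)\|_\infty\le\tfrac1{2n}\big\}\cup\big\{(0,-e_i,0,0):1\le i\le m\big\}\Big),\\
C_{\rm out}&=\big\{x:\ u\le2t\mathbf 1,\ \|(\xi,\eta)\|_\infty\le2t\big\}.
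\end{aligned} \tag{9}$$
If $n-m-1$ is odd, $\xi$ receives one extra coordinate. It enters (8) and (9) like the others, and is zero in all the other points and functionals that we write down.

For $0\le\theta<1$, the data $d_\theta$ are
$$Ax=u-\theta te_1,\qquad b=0.$$
Call a polyhedral cone $C$ *admissible* if $C_{\rm in}\subset C\subset C_{\rm out}$. We say that:

- $C$ *attains* $\lambda$ if, for every $i$, it contains a point of the form $(1,\lambda e_i,\xi^i,0)$;
- $C$ is *bounded by $\lambda$ in row $i$* if $u_i\le\lambda t+p^T\eta$ holds on $C$ for some $p$ with $\|p\|_\infty\le2$.

**Lemma 5.1.** *Let $C_X$ be admissible and $0\le\theta<\lambda\le1$.*

(i) *If $C_X$ attains $\lambda$, then $\rho(d_\theta)\ge\lambda-\theta-\Delta$.*

(ii) *If $C_X$ is bounded by $\lambda$ in row $i$, and $i=1$ or $\theta=0$, then $\rho(d_\theta)\le\lambda-\theta+\Delta$.*

(iii) *$C_X$ is regular. If $\rho(d_\theta)\ge\Delta$, then $(d_\theta,C_X)\in\mathcal P(m,n,\kappa)$.*

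*Proof.* We begin with (iii). The ball of radius $\omega/(4n)$ about $(1,0,0,0)$ lies in $C_{\rm in}$, so $\tau\ge\omega/(4n)$.

Define $q$ by $q^Tx=t+\sum_i(2t-u_i)$. On $C_{\rm out}$, every coordinate of $x$ has absolute value at most $2q^Tx$, whence $\|x\|\le2\sqrt n\,q^Tx/\omega$. The ball of radius $\omega/(2\sqrt n)$ about $q$ therefore lies in $C_X^*$. As $\|q\|_*\le2m+1+\sqrt m/\omega\le2n/\omega$, we get $\tau^*\ge\omega^2/(4n^{3/2})$.

Thus $C_X$ is regular. Since $\omega\le(4n)^{-4}$, both widths are at least $\omega^3=1/\kappa$. Finally, $\|d_\theta\|\le1+\sqrt m/\omega\le\omega^{-2}$, so $\rho(d_\theta)\ge\Delta\ge\omega$ implies $C(d_\theta)\le\kappa$.

For (i) and (ii), note that $b=0$. By (2), $\rho(d_\theta)$ is the largest radius of an $L_1$ ball about the origin in the convex set $H=\{Ax:x\in C_X,\ \|x\|\le1\}$.

In (i), each point $(1,\lambda e_i,\xi^i,0)$ has norm at most $(1+4n\omega^2)^{1/2}\le1+\Delta$. Hence $(1+\Delta)H$ contains $\lambda e_i-\theta e_1$ for every $i$. It then contains
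$$\frac{\lambda-\theta}{\lambda}(\lambda e_i-\theta e_1)+\frac\theta\lambda(\lambda e_1-\theta e_1)=(\lambda-\theta)e_i.$$
Also $-e_i\in H$. Thus $\rho(d_\theta)\ge(\lambda-\theta)/(1+\Delta)\ge\lambda-\theta-\Delta$.

In (ii), every $x\in C_X$ with $\|x\|\le1$ satisfies
$$(Ax)_i\le(\lambda-\theta)t+p^T\eta\le\lambda-\theta+2\sqrt N\omega\le\lambda-\theta+\Delta.\qquad\square$$

### 5.1. Deterministic algorithms with oracles for both cones

**Theorem 5.1.** *Let $\alpha>1$ and assume (4). Every deterministic algorithm that computes an $\alpha$-estimate on $\mathcal P(m,n,\kappa)$, using separation oracles for $C_X$ and $C_X^*$, makes*
$$\Omega\big(n\ln\kappa+mn\Lambda(\alpha)\big)$$
*calls in the worst case. This remains true when $C_X$ is polyhedral.*

The proof uses a resisting oracle, in the manner of Nemirovski and Yudin (1983). Two features require a new construction. First, the dual oracle returns points of $C_X$, so we must conceal both the points that would prove $\rho(d)$ large and the inequalities that would prove it small. Second, each of the $m$ rows must use $\Omega(n)$ dimensions. The rows therefore have to share coordinates without giving each other away.

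The next lemma states what the construction achieves. Its proof follows that of the theorem.

**Lemma 5.2.** *Let $0<\beta\le1/8$, suppose that $k=\lfloor\beta N/2\rfloor\ge1$, and let $L\ge1$ be an integer. Put*
$$v=\tfrac12+\beta,\qquad g=\tfrac12-\beta,\qquad\Gamma=g\,16^{1-L}.$$
*There is a rule for answering calls to both oracles with the following property. After any $Q<mkL$ calls there is a row $i$, equal to $1$ if $Q<kL$, such that for every $\lambda\in[v-\Gamma,v+\Gamma]$ all replies are valid for an admissible cone that attains $\lambda$ and is bounded by $\lambda$ in row $i$.*

*Proof of Theorem 5.1.* Suppose that an algorithm makes at most $Q$ calls on every polyhedral instance of the class. Give it $d_\theta$, and answer up to $Q$ calls by the rule of Lemma 5.2. Assume that $Q<kL$, or that $\theta=0$ and $Q<mkL$.

By Lemma 5.1, every $\lambda>\theta$ in $[v-\Gamma,v+\Gamma]$ gives an instance that is consistent with the replies and satisfies
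$$|\rho(d_\theta)-(\lambda-\theta)|\le\Delta.$$
We obtain a contradiction if two values $\lambda_0,\lambda_1$ give distances with $\rho_0\ge\Delta$ and $\rho_1>\alpha\rho_0$. Both instances then belong to the class, the algorithm returns the same number on both, and no number is an $\alpha$-estimate for both. We make three choices of parameters.

*The term $n\ln\kappa$.* Take $\beta=1/8$, $\theta=v$ and $L=\lceil\frac16\log_{16}\kappa\rceil$. Then $k\ge n/160$, and (7) gives $\Gamma\ge\frac38\kappa^{-1/6}\ge5\alpha\Delta$. The values $\lambda_0=v+2\Delta$ and $\lambda_1=v+5\alpha\Delta$ give $\Delta\le\rho_0\le3\Delta$ and $\rho_1>4\alpha\Delta$. Hence $Q\ge kL=\Omega(n\ln\kappa)$.

*The term $mn\Lambda(\alpha)$ for $\alpha\ge2$.* Here $\Lambda(\alpha)\le4/\alpha$. If $N<8\alpha$, then $mn/\alpha<40m\le20n$, and the preceding bound suffices. Otherwise take $\beta=1/(4\alpha)$, $\theta=0$ and $L=1$. Then $k\ge n/(80\alpha)$, and the available interval is $[1/(2\alpha),1]$. Its endpoints give $|\rho_0-1/(2\alpha)|\le\Delta$ and $\rho_1\ge1-\Delta$. Since $\Delta\le(n\alpha)^{-3}$, they are as required. Hence $Q\ge mn/(80\alpha)$.

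*The term $mn\Lambda(\alpha)$ for $\alpha=1+\epsilon<2$.* Take $\beta=1/8$, $\theta=0$ and $L=1+\lfloor\log_{16}(1/\epsilon)\rfloor$. Then $\Gamma\ge3\epsilon/8$ and $\Lambda(\alpha)\le\ln(3/\epsilon)\le4L$. Choose $\lambda_0=(5-3\epsilon)/8$ and $\lambda_1=(5+3\epsilon)/8$. Since $\Delta\le(\epsilon/n)^3$, we have $\rho_0\ge\Delta$ and
$$\rho_1-\alpha\rho_0\ge\frac{\epsilon+3\epsilon^2}{8}-3\Delta>0.$$
Hence $Q\ge mkL=\Omega(mn\Lambda(\alpha))$.

The larger of the two lower bounds is at least half their sum. □

We now construct the resisting oracle. Each row holds a pool of points that might lie in the cone and a pool of inequalities that might be valid for it. The two pools contradict each other. However, a single member of either pool can be released at the price of shrinking the other pool slightly.

For $\xi,p\in\mathbb R^N$ and affine functions $\varphi,\psi$ on $\mathbb R^N$, define a point and a linear functional by
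$$x_i(\xi,\varphi)=(1,\ \varphi(0)e_i,\ \xi,\ -\nabla\varphi),\qquad
q_i(p,\psi)^Tx=\psi(0)t+\nabla\psi^T\xi+p^T\eta-u_i,$$
where $x=(t,u,\xi,\eta)$ in the second formula. These depend affinely on $\varphi$ and on $\psi$, and
$$q_i(p,\psi)^Tx_{i'}(\xi,\varphi)=\begin{cases}\psi(\xi)-\varphi(p),&i=i',\\ \psi(\xi)-p^T\nabla\varphi,&i\ne i'.\end{cases} \tag{10}$$

For $1\le j\le N$ let $f_j=e_j-\mathbf 1/N$, so that $\sum_jf_j=0$. For $S\subset\{1,\dots,N\}$ with $|S|\le k$, let
$$Z(S)=\{z\in\mathbb R^N:\ \mathbf 1_S\le z\le2\cdot\mathbf 1,\ \ \mathbf 1^Tz\le\beta N\}.$$
This set contains $\mathbf 1_S$, and every $z\in Z(S)$ satisfies
$$f_j^Tz\ge-\beta\ \text{ for all }j,\qquad f_j^Tz\ge1-\beta\ \text{ for }j\in S. \tag{11}$$

The *state* of a row consists of a level $\ell\in\{0,\dots,L-1\}$, vectors $\hat\xi,\hat p\in\mathbb R^N$, and index sets $S,T$. Initially $\ell=0$, $\hat\xi=\hat p=0$ and $S=T=\emptyset$. With $h=4^{-\ell}$, the state determines
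$$\Xi=\hat\xi+hZ(S),\qquad \psi_j(\xi)=v-gh^2+hf_j^T(\xi-\hat\xi),$$
$$\Pi=\hat p+hZ(T),\qquad \varphi_j(p)=v+gh^2-hf_j^T(p-\hat p).$$
The averages over $j$ are the constants $\bar\psi=v-gh^2$ and $\bar\varphi=v+gh^2$. The two pools of row $i$ are the cones
$$U_i=C_{\rm in}+\operatorname{cone}\{x_i(\xi,\varphi_j):\xi\in\Xi,\ 1\le j\le N\},$$
$$V_i=C_{\rm out}^*+\operatorname{cone}\{q_i(p,\psi_j):p\in\Pi,\ 1\le j\le N\}.$$

A *move* in a row inserts an index into $S$ or into $T$. It counts even if the index is already present. After the $k$th move on a level $\ell<L-1$, the state becomes
$$(\ell+1,\ \hat\xi+h\mathbf 1_S,\ \hat p+h\mathbf 1_T,\ \emptyset,\ \emptyset).$$
After the $k$th move on level $L-1$, the row is *closed*: its state and $U_i$ are frozen, and $V_i$ is replaced by $C_{\rm out}^*$. A row is thus open until it has made $kL$ moves.

**Proposition 5.1.**

(i) *The sets $\Xi$, $\Pi$, $U_i$, $V_i$ of a row never grow.*

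(ii) *At all times, $U_i\subset C_{\rm out}$, $V_i\subset C_{\rm in}^*$, and $V_i\subset U_{i'}^*$ for $i\ne i'$.*

(iii) *Let row $i$ be open. If $p\in\Pi$, then $q_i(p,\psi_j)$ lies in the new $U_i^*$ after $j$ is inserted into $S$. If $\xi\in\Xi$, then $x_i(\xi,\varphi_j)$ lies in the new $V_i^*$ after $j$ is inserted into $T$.*

*Proof.* (i) Only a change of level needs checking. Since $|S|\le\beta N/2$, we have $\mathbf 1_S+\frac14Z(\emptyset)\subset Z(S)$. So $\Xi$ does not grow, and the same holds for $\Pi$. The functions on the new level are
$$\psi_j'=\tfrac14\psi_j+\tfrac34\bar\psi+h^2\big(\tfrac{15}{16}g-\tfrac14f_j^T\mathbf 1_S\big),\qquad
\varphi_j'=\tfrac14\varphi_j+\tfrac34\bar\varphi-h^2\big(\tfrac{15}{16}g-\tfrac14f_j^T\mathbf 1_T\big).$$
Both expressions in parentheses are positive, because $g\ge3/8$ and both inner products are at most $1$.

Each new $q_i(p,\psi_j')$ is therefore a convex combination of old generators, plus a positive multiple of the functional $x\mapsto t$. That functional lies in $C_{\rm out}^*$. Similarly, each new $x_i(\xi,\varphi_j')$ is a convex combination of old generators, plus a positive multiple of $(0,-e_i,0,0)\in C_{\rm in}$.

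(ii) By (i), it suffices to consider the initial states. The points are then $(1,e_i,\xi,f_j)$ with $\xi\in Z(\emptyset)$, and they lie in $C_{\rm out}$. The functionals are
$$x\mapsto2\beta t+f_j^T\xi+p^T\eta-u_i,\qquad p\in Z(\emptyset).$$
They are nonnegative at every $(0,-e_{i'},0,0)$. On the box in (9) they are at least $2\beta-(3+\beta N)/(2n)$, which is nonnegative because $\beta N\ge2$. For a functional and a point from different rows, (10) and (11) give the value $2\beta+f_j^T\xi+f_{j'}^Tp\ge0$. Together with $C_{\rm in}\subset C_{\rm out}$, this covers all pairs of generators.

(iii) Note that $g+\beta=1-\beta-g=1/2$. Let $p\in\Pi$. For every $\xi\in\hat\xi+hZ(S\cup\{j\})$ and every $j'$, (11) gives
$$\varphi_{j'}(p)\le v+h^2/2\le\psi_j(\xi).$$
Likewise, let $\xi\in\Xi$. For every $p\in\hat p+hZ(T\cup\{j\})$ and every $j'$,
$$\varphi_j(p)\le v-h^2/2\le\psi_{j'}(\xi).$$
Both claims now follow from (10) and (ii). By (i), they survive a change of level or the closing of the row. □

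*Proof of Lemma 5.2.* Let $U=\sum_iU_i$ and $V=\sum_iV_i$. We keep a polyhedral cone $I$ of declared points and a polyhedral cone $J$ of declared inequalities. Initially $I=C_{\rm in}$ and $J=C_{\rm out}^*$. We maintain
$$I\subset J^*,\qquad I\subset V^*,\qquad J\subset U^*, \tag{12}$$
which hold at the start by Proposition 5.1(ii). A repeated query receives its earlier reply.

A new query $x$ to the oracle for $C_X$ is handled by the first rule that applies.

1. If $x\notin J^*$, return some $q\in J$ with $q^Tx<0$.
2. If $x\in V^*$, confirm membership and add $x$ to the generators of $I$.
3. Otherwise, since $C_{\rm out}^*\subset J$, some open row $i$ has a generator $q=q_i(p,\psi_j)$ with $q^Tx<0$. Return $q$, add it to the generators of $J$, and insert $j$ into the set $S$ of row $i$.

A new query $q$ to the oracle for $C_X^*$ is handled symmetrically.

1. If $q\notin I^*$, return some $x\in I$ with $q^Tx<0$.
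2. If $q\in U^*$, confirm membership and add $q$ to the generators of $J$.
3. Otherwise, since $C_{\rm in}\subset I$, some row $i$ has a generator $x=x_i(\xi,\varphi_j)$ with $q^Tx<0$. Return $x$ and add it to the generators of $I$. If row $i$ is open, insert $j$ into its set $T$.

Rules 1 and 2 plainly preserve (12). Shrinking $U$ and $V$ also preserves it, so in rule 3 only the new vector needs checking. A new functional comes from $V$, and is therefore nonnegative on $I$. It is nonnegative on the updated $U$ by Proposition 5.1(ii) and (iii). In the same way, a new point lies in $J^*$ and in the updated $V^*$. If its row is closed, part (ii) alone gives the latter.

Each call causes at most one move. After $Q<mkL$ calls some row $i$ is therefore open, and row $1$ is open if $Q<kL$.

Fix $\lambda\in[v-\Gamma,v+\Gamma]$. In every row we have $\bar\psi\le\lambda\le\bar\varphi$. For each row $i'$, choose $\xi^{i'}$ in its set $\Xi$. Averaging $x_{i'}(\xi^{i'},\varphi_j)$ over $j$ and adding a nonnegative multiple of $(0,-e_{i'},0,0)$ shows that
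$$x^{i'}=(1,\lambda e_{i'},\xi^{i'},0)\in U.$$
Let $C_\lambda=I+\operatorname{cone}\{x^1,\dots,x^m\}$. By (12),
$$C_{\rm in}\subset I\subset C_\lambda\subset J^*\subset C_{\rm out}.$$
Hence $C_\lambda$ is admissible, it attains $\lambda$, and every reply is valid for it.

Finally, choose $p$ in the set $\Pi$ of the open row $i$. By Proposition 5.1(i), $p\in Z(\emptyset)$, so $\|p\|_\infty\le2$. Averaging $q_i(p,\psi_j)$ over $j$ and using $I\subset V^*$, we find that
$$u_i\le\bar\psi t+p^T\eta\le\lambda t+p^T\eta\quad\text{on }I.$$
The inequality $u_i\le\lambda t+p^T\eta$ also holds at $x^1,\dots,x^m$. So $C_\lambda$ is bounded by $\lambda$ in row $i$. □

### 5.2. Randomized algorithms with an oracle for the dual cone

The preceding construction adapts the cone to the queries. Against a randomized algorithm, the cone has to be drawn in advance.

**Theorem 5.2.** *Assume (4) and $2\le\alpha\le n/20$. Suppose that a randomized algorithm uses only the oracle for $C_X^*$, makes at most $Q$ calls, and returns an $\alpha$-estimate with probability at least $2/3$ on every instance of $\mathcal P(m,n,\kappa)$. Then $Q\ge mn/(480\alpha)$.*

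The oracle will report the first violated constraint, so that the hidden variables remain independent. This is a familiar device; see Braun et al. (2017) and Vempala (2026) for related uses.

*Proof.* Let $a=\lceil3\alpha\rceil$, and now put $k=\lfloor N/a\rfloor$. Since $a\le4\alpha\le N$, we have $k\ge N/(2a)\ge n/(40\alpha)$. Index $ka$ of the coordinates of $\eta$ by pairs $(j,c)$ with $1\le j\le k$ and $1\le c\le a$, and set
$$f_{jc}=e_{jc}-\frac1a\sum_{c'}e_{jc'}.$$
For $i\le m$ and $j\le k$, draw $\sigma_{ij}$ independently and uniformly from $\{1,\dots,a\}$. Let $C^\sigma$ be generated by the following points.

- *Public points:* a fixed finite generating set of $C_{\rm in}$, and all $(1,0,0,f_{jc})$.
- *Hidden points:* $(1,e_i,0,f_{j\sigma_{ij}})$ for all $i,j$.
- *Final points:* $(1,e_i/2,0,0)$ for all $i$.

Let $C^{\sigma,i}$ be the cone obtained by omitting the $i$th final point. All these cones are admissible. We use the data $d_0$.

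The cone $C^\sigma$ attains $1/2$, so its distance to ill-posedness is at least $1/2-\Delta$. On $C^{\sigma,i}$ we have
$$u_i\le t/a+p^T\eta,\qquad p=\textstyle\sum_je_{j\sigma_{ij}}.$$
Indeed, when $t=1$ and $\eta=f_{jc}$, the right side is $1$ if $c=\sigma_{ij}$ and $0$ otherwise. The inequality is clear at the remaining final points, and it holds on $C_{\rm in}$ because $a(k+1)\le2n$. Every admissible cone attains $1/(2n)$. Lemma 5.1 therefore gives $\Delta\le\rho(d_0)\le1/(3\alpha)+\Delta$ for $C^{\sigma,i}$. All the instances lie in the class, and no number is an $\alpha$-estimate for both $C^\sigma$ and $C^{\sigma,i}$.

Given $q$, the oracle tests $q^Tx\ge0$ at the public, hidden and final points, in that order, and in a fixed order of indices within each group. It returns the first point that fails, and confirms membership if none does. Put
$$q_0=q^T(1,0,0,0),\qquad y_i=-q^T(0,e_i,0,0),\qquad z_{jc}=q^T(1,0,0,f_{jc}).$$
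The hidden test $(i,j)$ passes exactly when $\sigma_{ij}$ belongs to $G_{ij}=\{c:z_{jc}\ge y_i\}$.

Suppose that the $i$th final point is returned. The public tests have passed, so for each $j$ the numbers $z_{jc}$ are nonnegative, with mean $q_0$. Also $y_i>2q_0$. It follows that
$$\sigma_{ij}\in G_{ij}\quad\text{and}\quad|G_{ij}|<a/2\qquad\text{for every }j. \tag{13}$$

Fix the coins of the algorithm and run it on $C^\sigma$, exposing the tests one at a time. A failed hidden test exposes the value of $\sigma_{ij}$. Given the history, the $\sigma_{ij}$ are independent and uniform on certain sets $W_{ij}$. Define
$$\Phi=\sum_{i,j}\big(1-|W_{ij}|/a\big),$$
which is initially zero.

A hidden test fails with conditional probability $\pi=|W_{ij}\setminus G_{ij}|/|W_{ij}|$. A pass raises $\Phi$ by $|W_{ij}\setminus G_{ij}|/a\le\pi$, and a failure raises it by at most $1$. The expected increase is thus at most $2\pi$. Summing over the tests performed, the expected final value of $\Phi$ is at most twice the expected number of failures. Each call has at most one failure, so this is at most $2Q$.

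By (13), a row whose final point is ever returned contributes at least $k/2$ to $\Phi$. Averaging also over the coins, there is a row $i$ whose final point is returned with probability at most $4Q/(mk)$. Unless that happens, the runs on $C^\sigma$ and $C^{\sigma,i}$ coincide, and one of the two outputs is wrong. Hence $1-4Q/(mk)\le2/3$, which gives $Q\ge mk/12\ge mn/(480\alpha)$. □

## 6. Extensions, limitations, and practical considerations

### 6.1. Other polyhedral norms

Suppose that the unit ball of $Y$ is the convex hull of $\pm y^1,\dots,\pm y^l$. In EST-CAP, replace the coordinates $y_i$ by the functionals $(y^i)^Ty$, and $\|y\|_\infty$ by the dual norm. Formula (3) holds for any norm on $Y$ with this replacement, and the proof of Theorem 4.1 is unchanged. It gives
$$O\big(l+m\ln\kappa+n\ln(4/\tau^*)+l\,n\,\Lambda(\alpha)\big)$$
calls.

### 6.2. No prior bound on $C(d)$

Run EST-CAP with any $R\ge2$ in place of $\kappa$. The proof of Theorem 4.1, applied to $K\cap\{\|y\|_\infty\le R\}$, gives $s\le\min\{R,C(d)\}\le\alpha s$. The output is therefore certified whenever $\alpha s<R$, and this must happen once $R>\alpha C(d)$. Squaring $R$ after each unsuccessful run requires $O(\ln\ln(3\alpha C(d)))$ runs.

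### 6.3. Practical considerations and remaining questions

EST-CAP uses exact volumes and centers of gravity, and we claim no bound on its arithmetic cost. Its analysis needs only that each call remove a constant fraction of the two caps. Approximation by random walks, as in Bertsimas and Vempala (2004), is therefore a natural route to an implementation.

The lower bounds concern cones known only through separation oracles. They say nothing about an explicitly given cone, such as the orthant, or about access to a self-concordant barrier. In particular they do not conflict with Peña's estimate, which uses a barrier and different norms. We also leave open the range $n<2m$, and whether randomization helps when both oracles are available.
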